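\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Geometric separation with isotropic frames]{Separating pointlike and curvelike singularities without anisotropic scaling}
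\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study geometric separation by $l_1$-minimization when all frames scale isotropically. This is the endpoint $\alpha=2$ left out by the theory of $\alpha$-shearlets. We show that signal classes which can be told apart, in a Lipschitz way, on a window of wavelet coefficients are separated by suitably constructed Parseval frames of compactly supported wavelets, up to an error controlled by their overlap. Corresponding atoms of these frames differ only by factors arbitrarily close to $1$, so neither frame has a sparsity advantage.

One such pair asymptotically separates finitely many singularities $|x-x_l|^{-\lambda_l}$ from every simple $C^1$ curve with a continuous nonvanishing weight, unless the largest exponent is at most $1$ and is attained on the curve. In the excluded case we prove that every pair of smooth, localized wavelet frames fails for almost every placement, apart from at most countably many exponents. The construction also separates Ahlfors regular measures in $\R^d$ with any prescribed distinct dimensions below $d$ and a prescribed regularity constant. If their supports are compact and disjoint, the error is zero at all fine scales.
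\end{abstract}

\maketitle

\section{Introduction}

A map of the galaxy distribution shows clusters, filaments and sheets at once, and a picture of a neuron shows spines together with dendrites. The goal of \emph{geometric separation} is to split such data into one image for each type of structure. A successful method assigns a frame to every type and minimizes the sum of the $l_1$ norms of the frame coefficients \cite{SED}. The usual explanation of its success is that each component is sparse in its own frame and not in the others.

Donoho and Kutyniok \cite{DK} made this explanation rigorous. Using cluster coherence, they proved that wavelets and curvelets asymptotically separate points $|x-x_l|^{-3/2}$ from a smooth curve. Later work treats shearlets \cite{K1}, thresholding \cite{K2}, piecewise linear singularities in three dimensions \cite{GL} and several components \cite{Do}. In these works the frame for the curves or surfaces scales anisotropically, so that its atoms become less and less like wavelets at fine scales.

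Do and Goe{\ss}mann \cite{DG} asked how much anisotropy is needed. They extended the method to general frames and considered $\alpha$-shearlets, whose atoms have size $2^{-2j}\times2^{-\alpha j}$. For every $\alpha\in[1,2)$ they obtained separation of points $|x-x_l|^{-\lambda_l}$, $0<\lambda_l<2$, from a weighted line segment, which serves as their model of a $C^\beta$ curve. Their error decays faster than any power of the scale, and no balance of energies is required. At $\alpha=2$ both systems are ordinary wavelet frames. The coherence then no longer decays, and the argument gives nothing.

We determine what is possible at this endpoint. Most of the separation problem can be solved there, even for curves and sets much rougher than those in the works above. The exception is a weak point lying on the curve.

\subsection{Our contributions}
There are four main results.

First, we prove a recovery guarantee which uses neither sparsity nor incoherence (Theorem \ref{thm:abstract}). Its hypothesis is a condition that every stable sliding-window method needs. Under this condition we construct frames for which the error of $l_1$-minimization is bounded pointwise by the local overlap of the components and their distance to the model.

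Second, we obtain two Parseval wavelet frames which separate points from all simple $C^1$ curves with continuous nonvanishing weights, and hence from all such $C^\beta$ curves, $\beta>1$ (Theorem \ref{thm:pc}). We exclude only the case in which the largest exponent $\lambda_l$ is at most $1$ and is attained on the curve.

Third, we separate Ahlfors regular measures of any prescribed dimensions $s_1<\dots<s_m<d$ and prescribed regularity constant (Theorem \ref{thm:dim}). This covers the points, filaments and sheets that motivated \cite{DK}, as well as fractals, with arbitrary intersections. Here the error is measured relative to the total energy.

Fourth, we show that the exception in the second result is unavoidable for smooth, localized isotropic frames, for almost every placement and all but countably many exponents (Theorem \ref{thm:no}). For bandlimited filters, and for compactly supported systems, there are no exceptional exponents.

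The positive results concern frames built for the purpose, and their subbands are wavelet projections instead of the bandlimited filters of \cite{DK,DG}. These frames have finitely many generators, but we do not bound the number. For two planar regular measures with disjoint supports, Proposition \ref{prop:simple} gives a much simpler pair.

Some ingredients have precedents. Regularizers adapted to a given model cone are studied in \cite{TGV}, and convex demixing under random incoherence in \cite{MT}. Our objective perturbs an overlapping group norm of the kind used in \cite{JAB}. We realize it as an $l_1$ norm by the classical inversion of the cosine transform \cite{Sch}. The localization argument follows the weighted energy estimates of elliptic theory. The negative result uses a blow-up argument and the uniqueness theorem for the fractional Laplacian \cite{GSU}.

\section{Formulation of the problem}

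\subsection{Notation and basic definitions}
All functions are real valued and $d\ge2$. We write $|\cdot|$ for Euclidean norms, $B(x,r)$ for closed balls, and $\langle x\rangle=(1+|x|^2)^{1/2}$. The letters $c,C$ denote positive constants which may change from line to line, and $a\lesssim b$ means $a\le Cb$. They never depend on the scale $j$.

For a countable family $\Phi$ in $L^2(\R^d)$ let $\Phi^*f=(\ip f\phi)_{\phi\in\Phi}$. The family is a \emph{frame} if $\|\Phi^*f\|_2$ is equivalent to $\|f\|_2$, and a \emph{Parseval frame} if the two are equal. Families $\Phi_1,\dots,\Phi_m$ with a common index set are \emph{$\varepsilon$-close} if each element of $\Phi_i$ is the corresponding element of $\Phi_1$ times a factor in $[1-\varepsilon,1+\varepsilon]$. For $\varepsilon<1$, every signal then has the same zero pattern and the same coefficient decay in all of them.

\subsection{Outline}
Section \ref{sec:abs} proves the general guarantee for arrays of coefficients. Section \ref{sec:model} describes the components and the frames. Section \ref{sec:main} states and proves the multi-scale results, and Section \ref{sec:end} lists open questions.

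\subsection{Recovery via $l_1$-minimization}
We use the algorithm of \cite{DK,DG} without modification, in its form for $m\ge2$ components.

\medskip
\noindent\textbf{Algorithm 1.} Given $f\in L^2(\R^d)$ and frames $\Phi_1,\dots,\Phi_m$, compute
\[
(f_1^\star,\dots,f_m^\star)\in\argmin\ \sum_{i=1}^m\|\Phi_i^*f_i\|_1\quad\text{subject to}\quad f_1+\dots+f_m=f .
\]
A \emph{solution} is a minimizer with finite objective. All our statements hold for every solution. As usual, the algorithm is applied to each subband of the image.

\section{Theoretical guarantee for component separation}\label{sec:abs}

\subsection{Local distinguishability}
A subband will be described by an array $y:\Z^d\to\R^q$. For $R\ge1$ put
\[
\cB=\{n\in\Z^d:|n|\le R\},\qquad V=\#\cB,\qquad E=(\R^q)^{\cB}.
\]
The \emph{patch} of $y$ at $k$ is $y[k]=(y(k+n))_{n\in\cB}\in E$. Each class of signals is modelled by the set of its patches. This is a \emph{cone}, by which we mean a nonempty subset of $E$ invariant under multiplication by all real numbers.

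\begin{definition}
Cones $\cK_1,\dots,\cK_m$ are \emph{locally distinguishable} if there is $L$ such that
\begin{equation}\label{eq:LD}
|v(0)|\le L|v-v'|\qquad\text{for all }v\in\cK_i,\ v'\in\cK_{i'},\ i\ne i'.
\end{equation}
The \emph{defect} of $p_1,\dots,p_m\in E$ is
\[
\Delta(p_1,\dots,p_m)=\min_i\Big(\dist(p_i,\cK_i)+\sum_{i'\ne i}|p_{i'}|\Big).
\]
\end{definition}

Condition \eqref{eq:LD} is necessary for every stable method that works on the window $\cB$. Indeed, suppose that the $i$-th component at the centre of a patch $v$ is estimated by $G_i(v)$, where $G_i$ is $L$-Lipschitz. If pure signals are treated correctly, then $G_i(v)=v(0)$ on $\cK_i$ and $G_i=0$ on $\cK_{i'}$, which gives \eqref{eq:LD}. We shall see that the same condition suffices for $l_1$-minimization.

Note that the cones may have nonzero patches in common. This matters because a window may see only the fringe of a singularity.

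\subsection{Construction of local norms}
We use the following fact \cite[Section 3.5]{Sch}: every even $C^\infty$ function $h$ on the unit sphere of a Euclidean space has the form $h(v)=\int|\ip v\omega|g(\omega)\,d\omega$ with $g$ continuous. Here $d\omega$ is the rotation invariant measure, which we normalize by $\int|\ip v\omega|\,d\omega=|v|$.

\begin{lemma}\label{lem:norms}
Let $h_1,\dots,h_m$ be even $C^\infty$ functions on the unit sphere of $E$, and let $\varepsilon>0$. For all sufficiently small $\gamma>0$ and all $\tau>0$ there are $\varepsilon$-close finite families $\cA_1,\dots,\cA_m$ in $E$ and a number $c_0>0$ such that
\begin{equation}\label{eq:tight}
\sum_{a\in\cA_i}\ip va^2=|v|^2/V\qquad(v\in E),
\end{equation}
and such that $\cN_i(v):=c_0\sum_{a\in\cA_i}|\ip va|$ satisfies
\begin{equation}\label{eq:approx}
|\cN_i(v)-1-\gamma h_i(v)|\le\tau\qquad(|v|=1).
\end{equation}
\end{lemma}

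\begin{proof}
Write $1+\gamma h_i(v)=\int|\ip v\omega|\varrho_i(\omega)\,d\omega$, where $\varrho_i=1+\gamma g_i$ with $g_i$ continuous. For $\varrho$ near $1$ the numbers
\[
t_\pm(\varrho)=\tfrac12\big(\varrho\pm\sqrt{10/9-\varrho^2}\,\big)
\]
are positive, their sum is $\varrho$, and the sum of their squares is $5/9$. If $\gamma$ is small, the quotients $t_\pm(\varrho_i(\omega))/t_\pm(\varrho_1(\omega))$ are within $\varepsilon$ of $1$.

Each column of a Haar distributed orthogonal matrix is uniformly distributed on the sphere. Taking Riemann sums on the orthogonal group, we therefore find finitely many orthonormal bases $(\omega_{p,r})_r$ of $E$ and weights $\beta_p>0$ such that
\[
\Big|\sum_{p,r}\beta_p\varrho_i(\omega_{p,r})|\ip v{\omega_{p,r}}|-1-\gamma h_i(v)\Big|\le\tau .
\]
By uniform continuity this can be arranged for all $i$ and all unit vectors $v$ at once. Let $\cA_i$ consist of the vectors $c_0^{-1}\beta_pt_\pm(\varrho_i(\omega_{p,r}))\,\omega_{p,r}$, where $c_0^2=\frac59V\sum_p\beta_p^2$. The three properties of $t_\pm$ give \eqref{eq:approx}, \eqref{eq:tight} and $\varepsilon$-closeness.
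\end{proof}

Now let $\cK_1,\dots,\cK_m$ satisfy \eqref{eq:LD}, and set
\[
\vartheta=\frac1{8V},\qquad \eta=\frac{\vartheta}{2+6L}.
\]
Choose even smooth functions $0\le h_i\le1$ on the unit sphere with $h_i(v)=0$ if $\dist(v,\cK_i)\le\eta$ and $h_i(v)=1$ if $\dist(v,\cK_i)\ge2\eta$. Apply Lemma \ref{lem:norms} with
\[
\gamma\le\eta^2/2,\qquad\sqrt\tau=\gamma\vartheta/10 .
\]
Then $\frac12|v|\le\cN_i(v)\le2|v|$. Thus $\cN_i$ is nearly Euclidean, with a small surcharge on patches far from $\cK_i$.

\begin{proposition}\label{prop:local}
If $p_i,v_i\in E$ and $v_1+\dots+v_m=0$, then
\[
\sum_i\big(\cN_i(p_i+v_i)-\cN_i(p_i)\big)\ge\gamma\sum_i\big(\tfrac12|v_i(0)|-\vartheta|v_i|\big)-4\Delta(p_1,\dots,p_m).
\]
\end{proposition}

\begin{proof}
Replacing the $p_i$ by $p_i'$ changes the left side by at most $4\sum_i|p_i-p_i'|$. We may therefore assume that $p_i=p\in\cK_i$ for one index $i$ and that the other patches vanish. We claim that $\cN_i$ has a subgradient $g$ at $p$ with
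\begin{equation}\label{eq:sub}
\cN_{i'}(v)-\ip gv\ge\gamma\big(|v(0)|-\vartheta|v|\big)\qquad(v\in E,\ i'\ne i).
\end{equation}
The proposition follows from this, because
\[
\cN_i(p+v_i)-\cN_i(p)\ge-\sum_{i'\ne i}\ip g{v_{i'}},\qquad|v_i(0)|\le\sum_{i'\ne i}|v_{i'}(0)| .
\]

If $p=0$, take $g=0$. Otherwise we may assume $|p|=|v|=1$, and we take any subgradient. Let $e$ be a unit vector and $t=\sqrt\tau\le\eta/2$. Then $h_i$ vanishes at $p$ and at $(p+te)/|p+te|$, so \eqref{eq:approx} gives
\[
t\ip ge\le\cN_i(p+te)-\cN_i(p)\le|p+te|-1+3\tau\le t\ip pe+4\tau .
\]
Hence
\begin{equation}\label{eq:grad}
|g-p|\le4\sqrt\tau .
\end{equation}
Since $5\sqrt\tau=\gamma\vartheta/2$, we obtain
\[
\cN_{i'}(v)-\ip gv\ge\tfrac12|v-p|^2+\gamma h_{i'}(v)-\gamma\vartheta/2 .
\]
If $|v-p|\ge\eta$ or $\dist(v,\cK_{i'})\ge2\eta$, the first two terms add up to at least $\gamma$, and \eqref{eq:sub} holds. Otherwise $\dist(p,\cK_{i'})<3\eta$. Then \eqref{eq:LD} gives $|v(0)|\le\eta+3L\eta=\vartheta/2$, and \eqref{eq:sub} holds again.
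\end{proof}

\subsection{Theoretical guarantee via local distinguishability}
The discrete form of Algorithm 1 is
\begin{equation}\label{eq:disc}
\min\ \sum_{i=1}^m\sum_{k\in\Z^d}\sum_{a\in\cA_i}|\ip{x_i[k]}a|\quad\text{subject to}\quad x_1+\dots+x_m=y .
\end{equation}

\begin{theorem}\label{thm:abstract}
Let $\cK_1,\dots,\cK_m$ be locally distinguishable and $\varepsilon>0$. There are $\varepsilon$-close finite families $\cA_i$ satisfying \eqref{eq:tight}, and constants $C,\kappa>0$, with the following property. If $y=y_1+\dots+y_m$ with summable arrays $y_i$, then \eqref{eq:disc} has a minimizer, and every minimizer satisfies
\begin{equation}\label{eq:point}
\sum_i|x_i^\star(k_0)-y_i(k_0)|\le C\sum_ke^{-\kappa|k-k_0|}\Delta_k\qquad(k_0\in\Z^d),
\end{equation}
where $\Delta_k=\Delta(y_1[k],\dots,y_m[k])$. In particular,
\begin{equation}\label{eq:l2}
\sum_i\|x_i^\star-y_i\|_2\le C\|(\Delta_k)\|_2 .
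\end{equation}
\end{theorem}

\begin{proof}
Take the families constructed above. The objective equals $c_0^{-1}\sum_{i,k}\cN_i(x_i[k])$ and is equivalent to $\sum_i\|x_i\|_1$. A minimizing sequence has a pointwise convergent subsequence, whose limit is a minimizer by Fatou's lemma. All minimizers are summable.

Choose $\kappa>0$ with $e^{\kappa R}-1\le\gamma\vartheta/4$. Put $e_i=x_i^\star-y_i$, $\chi(k)=e^{-\kappa|k-k_0|}$ and
\[
S=\sum_{i,k}\chi(k)|e_i(k)|,\qquad S'=\sum_{i,k}\chi(k)|e_i[k]| .
\]
For $n\in\cB$ we have $|\chi(k+n)-\chi(k)|\le\frac14\gamma\vartheta\chi(k)$. In particular $S'\le2VS$.

Since $\sum_ie_i=0$, the arrays $x_i=x_i^\star-\chi e_i$ are feasible. The patch $x_i[k]$ differs from $(1-\chi(k))x_i^\star[k]+\chi(k)y_i[k]$ by at most $\frac14\gamma\vartheta\chi(k)|e_i[k]|$. By convexity,
\[
\cN_i(x_i[k])\le(1-\chi(k))\cN_i(x_i^\star[k])+\chi(k)\cN_i(y_i[k])+\tfrac12\gamma\vartheta\chi(k)|e_i[k]| .
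\]
We sum over $i$ and $k$, and use minimality and then Proposition \ref{prop:local}:
\[
\tfrac12\gamma\vartheta S'\ge\sum_{i,k}\chi(k)\big(\cN_i(x_i^\star[k])-\cN_i(y_i[k])\big)\ge\tfrac12\gamma S-\gamma\vartheta S'-4\sum_k\chi(k)\Delta_k .
\]
As $\frac32\vartheta S'\le\frac38S$, we get $S\le32\gamma^{-1}\sum_k\chi(k)\Delta_k$. This proves \eqref{eq:point}, and Young's inequality gives \eqref{eq:l2}.
\end{proof}

\section{Component separation}\label{sec:model}

\subsection{Mathematical model of components}
A positive Radon measure $\mu$ on $\R^d$ is \emph{$(s,A)$-regular up to $r_0$} if
\[
A^{-1}r^s\le\mu(B(x,r))\le Ar^s\qquad(x\in\supp\mu,\ 0<r\le r_0).
\]
We call it \emph{$(s,A)$-regular} if it is nonzero, compactly supported, and this holds for some $r_0>0$.

In the plane, the pointlike component is
\begin{equation}\label{eq:P}
\cP=\sum_{l=1}^Kc_l|x-x_l|^{-\lambda_l},\qquad c_l\ne0,\quad0<\lambda_l\le2,
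\end{equation}
with distinct points $x_l$. A term with $\lambda_l=2$ is to be read as a Dirac mass at $x_l$. The curvelike component is
\begin{equation}\label{eq:C}
\cC=w\mu,\qquad\mu\ \text{is $(1,A)$-regular},\quad w\ \text{is continuous on }\Gamma=\supp\mu .
\end{equation}
Arc length on a compact simple $C^1$ curve, with a regular parametrization, is $(1,3)$-regular. A union of $n$ such curves gives $A=3n$, so corners, cusps and crossings are allowed. Lipschitz graphs are included with $A$ depending on the Lipschitz constant.

\subsection{Wavelet frames}\label{sec:frames}
For all large $N$ there is a compactly supported orthonormal Daubechies wavelet with exactly $N$ vanishing moments which, like its scaling function, is of class $C^2$ \cite{Dau}. Fix such an $N>d$. Let $\varphi$ be the tensor product scaling function on $\R^d$, and let $\Pi_a$ be the projection onto the multiresolution space of mesh $2^{-a}$. Put $\rho=2N\sqrt d$. The kernel of $\Pi_a$ is bounded by $C2^{ad}$, vanishes for $|x-y|>\rho2^{-a}$, and reproduces constants.

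We group $b$ consecutive dyadic levels into one subband and put $M=2^b$. The range of $\Pi_b-\Pi_0$ has an orthonormal basis formed by the integer translates of $q=M^d-1$ tensor product wavelets $\psi^1,\dots,\psi^q$. They are supported in $B(0,\rho)$ and annihilate polynomials of degree less than $N$. We let $\psi^1$ be the univariate wavelet in $x_1$ times scaling functions in the other variables. With $\psi=(\psi^1,\dots,\psi^q)$, define
\[
T_jf(k)=M^{jd/2}\ip f{\psi(M^j\cdot-k)}\in\R^q,\qquad Q_j=T_j^*T_j .
\]
The subbands $Q_jf$ give the orthogonal decomposition $f=\Pi_0f+\sum_{j\ge0}Q_jf$.

For $a\in E$ let $\phi^a=\sum_{n\in\cB}\ip{a(n)}{\psi(\cdot-n)}$. A finite family $\cA$ in $E$ generates the wavelet system
\[
\Phi(\cA)=\{\varphi(\cdot-k)\}_{k\in\Z^d}\cup\{M^{jd/2}\phi^a(M^j\cdot-k):a\in\cA,\ j\ge0,\ k\in\Z^d\}.
\]
The coefficient of $f$ with index $(a,j,k)$ is $\ip{(T_jf)[k]}a$. Hence $\Phi(\cA)$ is a frame if $\cA$ spans $E$, and a Parseval frame if \eqref{eq:tight} holds.

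For the frames $\Phi(\cA_i)$, both the objective and the constraint of Algorithm 1 split over the subbands. If the input is $Q_jf$, every solution thus vanishes in all other subbands, and $T_j$ identifies the solutions isometrically with the minimizers of \eqref{eq:disc} for $y=T_jf$.

\subsection{General isotropic schemes}
The negative result applies to a much larger class of systems. Let $\cW$ consist of the $C^2$ functions on $\R^2$ whose derivatives of order at most two decay faster than every power. Let $\cW_0$ consist of those that annihilate affine functions.

\begin{definition}\label{def:iso}
Let $M\ge2$ be an integer and $Df=Mf(M\cdot)$. An \emph{isotropic scheme} consists of two frames $\Phi_1,\Phi_2$ for $L^2(\R^2)$ and subband operators $Q_j=D^jQD^{-j}$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each frame consists of the integer translates of finitely many functions in $\cW$, and of the functions $D^j(\phi(\cdot-k))$, $j\ge j_0\ge0$, $k\in\Z^2$, for finitely many $\phi\in\cW_0$.
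\item Either $Qf=F*f$ with $F\in\cW_0$, or $Qf=\sum_{r,k}\ip f{\psi^r(\cdot-k)}\psi^r(\cdot-k)$ with finitely many $\psi^r\in\cW_0$.
\item If $\sigma$ is arc length on a segment of sufficiently large length $\ell$, then $\|Q\sigma\|_2^2\ge c\ell$.
\end{enumerate}
\end{definition}

Condition (iii) says that lines are visible in the subbands. For convolutions it follows from Plancherel's theorem if $\hat F$ vanishes identically on no line through the origin. The wavelets, $2$-shearlets and filters of \cite{DG}, taken with smooth even windows, form an isotropic scheme. Constant weights in the objective can be absorbed into the frames.

\section{Multi-scale component separation}\label{sec:main}

Throughout, $\delta=M^{-j}$. We write $\cP_j=Q_j\cP$ and $\cC_j=Q_j\cC$, and $(\cP_j^\star,\cC_j^\star)$ denotes any solution of Algorithm 1 for the input $\cP_j+\cC_j$. Let
\[
\lambda_*=\max_l\lambda_l,\qquad\lambda_\Gamma=\max\{\lambda_l:x_l\in\Gamma\},\qquad X_j=\delta^{1-\lambda_\Gamma}.
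\]
If no point lies on $\Gamma$, we set $\lambda_\Gamma=-\infty$ and $X_j=0$.

\begin{theorem}\label{thm:pc}
Let $d=2$, $A\ge1$, $\varepsilon>0$, and let $N$ be as in Subsection \ref{sec:frames}. There are $M=2^b$ and $\varepsilon$-close Parseval frames $\Phi(\cA_1),\Phi(\cA_2)$ with the following property. For all $\cP,\cC$ as in \eqref{eq:P}, \eqref{eq:C} such that $w$ has no zeros, and all large $j$,
\begin{equation}\label{eq:rate}
\|\cP_j^\star-\cP_j\|_2=\|\cC_j^\star-\cC_j\|_2\lesssim\delta^N+\min\big\{X_j,X_j^{1/(2N)}\big\}.
\end{equation}
Unless $\lambda_\Gamma=\lambda_*\le1$, we have
\begin{equation}\label{eq:sep}
\frac{\|\cP_j^\star-\cP_j\|_2}{\|\cP_j\|_2}+\frac{\|\cC_j^\star-\cC_j\|_2}{\|\cC_j\|_2}\longrightarrow0,\qquad j\to\infty .
\end{equation}
If $\cP$ consists of Dirac masses off $\Gamma$, the error is zero for all large $j$.

If instead $w\not\equiv0$ is the square of a Lipschitz function, then \eqref{eq:rate} holds with $\delta^{3/2}$ in place of $\delta^N$, and the assertion about \eqref{eq:sep} is unchanged.
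\end{theorem}

The last case contains the weights $0\le w\in C_c^\infty$ of \cite{DG}, since these satisfy $|w'|^2\le2\|w''\|_\infty w$.

\begin{theorem}\label{thm:dim}
Let $0\le s_1<\dots<s_m<d$, $A\ge1$ and $\varepsilon>0$. There are $M=2^b$ and $\varepsilon$-close Parseval frames $\Phi(\cA_1),\dots,\Phi(\cA_m)$ with the following property. Let $\mu_i$ be $(s_i,A)$-regular, let $0\ne w_i\in L^2(\mu_i)$, and let $f_{i,j}=t_{i,j}Q_j(w_i\mu_i)$ with arbitrary real amplitudes $t_{i,j}$. Then the solutions of Algorithm 1 for the input $\sum_if_{i,j}$ satisfy
\[
\sum_i\|f_{i,j}^\star-f_{i,j}\|_2\le\epsilon_j\sum_i\|f_{i,j}\|_2
\]
for large $j$, where $\epsilon_j\to0$ does not depend on the amplitudes. If the $w_i$ are continuous and have no zeros on $\supp\mu_i$, then $\epsilon_j\lesssim\delta^{\min_i(s_{i+1}-s_i)/2}$. If moreover the supports are pairwise disjoint, then $\epsilon_j=0$ for large $j$.
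\end{theorem}

The amplitudes may in particular be chosen to balance the energies, as in \cite{DK}. Every component is then recovered with relative error tending to zero.

\begin{theorem}\label{thm:no}
For every isotropic scheme there is an at most countable set $\Lambda\subset(0,2)$ such that the following holds. For $\lambda\in(0,2)\setminus\Lambda$ and almost every $x_0\in\R^2$ there is a closed null set $\Omega$ of directions with this property. Let $\cP$ as in \eqref{eq:P} contain a positive multiple of $|x-x_0|^{-\lambda}$. Let $\cC$ be as in \eqref{eq:C}, with $w(x_0)>0$, and suppose that near $x_0$ the measure $\mu$ is arc length on a $C^1$ arc passing through $x_0$ in a direction outside $\Omega$. Then every sequence of solutions satisfies
\begin{equation}\label{eq:lower}
\limsup_{j\to\infty}\frac{\|\cP_j^\star-\cP_j\|_2}{\min\{1,\delta^{1-\lambda}\}}>0 .
\end{equation}
In particular, \eqref{eq:sep} fails if $\lambda=\lambda_*\le1$. One can take $\Lambda=\emptyset$ if $Q$ is convolution with a bandlimited function, or if all functions defining the scheme have compact support.
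\end{theorem}

Thus the threshold $\lambda=1$ in Theorem \ref{thm:pc} is sharp. For $1<\lambda_\Gamma<2$, the bound \eqref{eq:rate} is generically optimal up to the factor $X_j^{1/(2N)}$, where $N$ can be taken as large as we wish. The proofs are given after two preparatory subsections.

\subsection{Estimates of the wavelet coefficients}
No constant in the next two lemmas depends on $R$. This allows us to choose first $b$ and then $R$.

\begin{lemma}\label{lem:reg}
Let $0\le s<d$, $A\ge1$, and let $b$ be sufficiently large. There are constants such that every $\mu$ which is $(s,A)$-regular up to $R$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $|T_0\mu(n)|\le C_1$ for all $n$. Every $x\in\supp\mu$ is within distance $2\rho$ of a site $n$ with $|T_0\mu(n)|\ge c_1$.
\item For $1\le r\le R$, at most $Cr^s$ sites with $|n|\le r$ have $T_0\mu(n)\ne0$.
\item If $T_0\mu(0)\ne0$ and $6\rho\le r\le R$, at least $cr^s$ sites with $|n|\le r$ have $|T_0\mu(n)|\ge c_1$.
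\end{enumerate}
\end{lemma}

\begin{proof}
By a covering argument, a ball of radius $Kr$ with $r\le R$ has mass at most $C_KAr^s$. This gives the upper bound in (i).

Let $x\in\supp\mu$ and $\rho2^{-b}\le r<1/3$. Take an $r^{-1}$-Lipschitz function $0\le\zeta\le1$ which equals $1$ on $B(x,r)$ and vanishes outside $B(x,2r)$. The properties of the kernels of $\Pi_0$ and $\Pi_b$ give
\[
\int\zeta\,d\mu\ge\frac{r^s}A,\qquad\int|\Pi_0\zeta|\,d\mu\le CAr^d,\qquad\int|\zeta-\Pi_b\zeta|\,d\mu\le CA2^{-b}r^{s-1},
\]
with $C=C(d,N)$. Since $s<d$, we can choose $r$ small and then $b$ large so that
\[
\frac{r^s}{2A}\le\int Q_0\zeta\,d\mu=\sum_{|n-x|\le2\rho}\ip{T_0\mu(n)}{T_0\zeta(n)} .
\]
As $\|T_0\zeta\|_2\le\|\zeta\|_2\le C$, this proves (i).

For each site counted in (ii), the ball $B(n,2\rho)$ has mass at least $1/A$. These balls have bounded overlap and lie in $B(0,3\rho r)$, which proves (ii).

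In (iii) there is $x\in\supp\mu$ with $|x|\le\rho$. By (i), the set $\supp\mu\cap B(x,r/2)$ is covered by the balls $B(n,2\rho)$ around the sites counted. This set has mass at least $(r/2)^s/A$, and each ball has bounded mass.
\end{proof}

For the points we take $d=2$. Put $u_\lambda(x)=(|x|^{-\lambda}-1)/\lambda$ and $u_0(x)=-\log|x|$, and define
\[
g_\lambda=(2-\lambda)\,u_\lambda*\psi\quad(0\le\lambda<2),\qquad g_2=\pi\psi .
\]
The function $g_\lambda(z)$ is continuous on $[0,2]\times\R^2$. Indeed, $u_\lambda$ depends continuously on $\lambda\in[0,2)$ in $L^1_{\rm loc}$, and $(2-\lambda)u_\lambda$ tends weakly, as a measure, to $\pi$ times the Dirac mass when $\lambda\to2$. By scaling,
\begin{equation}\label{eq:TP}
T_j\cP(k)=\sum_lc_l'\,\delta^{1-\lambda_l}g_{\lambda_l}(x_l/\delta-k),\qquad c_l'\ne0 .
\end{equation}

\begin{lemma}\label{lem:pt}
Let $b$ be sufficiently large and $I=\{(0,0),(1,0),(0,1)\}$. The following holds uniformly in $\lambda\in[0,2]$.
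\begin{enumerate}[label=(\roman*)]
\item $|g_\lambda(z)|\le C\langle z\rangle^{-N-\lambda}$.
\item For every $R_0$ there are $R_1,C_2$ such that, for $|y|\ge R_1$ and $|n_0|,|n_1|\le R_0$,
\[
|g_\lambda(y-n_1)|\le C_2\max_{n\in n_0+I}|g_\lambda(y-n)| .
\]
\item There are $\rho',c_2>0$ such that every $y$ is within distance $\rho'$ of a site $n$ with $|g_\lambda(y-n)|\ge c_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|z|\ge2\rho$ the function $H=u_\lambda*\psi$ is defined for all $\lambda\in[0,2]$, and $g_\lambda=(2-\lambda)H$ there. We have $\nabla u_\lambda=-x|x|^{-\lambda-2}$. Taylor's formula and the vanishing moments give
\begin{equation}\label{eq:H}
|\nabla^lH(z)|\le C_l|z|^{-\lambda-N-l},\qquad l\ge0 .
\end{equation}
Together with continuity this proves (i).

Write $u^{(l)}=\partial_1^lu_\lambda$. Differentiating the identity $|x|^2u^{(1)}+x_1(\lambda u_\lambda+1)=0$ yields
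\begin{gather*}
|x|^2u^{(2)}+(2+\lambda)x_1u^{(1)}+|x|^{-\lambda}=0,\\
|x|^2u^{(l+1)}+(2l+\lambda)x_1u^{(l)}+l(l-1+\lambda)u^{(l-1)}=0\qquad(l\ge2).
\end{gather*}
At a common zero $x\ne0$ of $u^{(N)}$ and $u^{(N+1)}$, the second identity would force $u^{(2)}=u^{(1)}=0$, contradicting the first. By homogeneity and compactness,
\[
|u^{(N)}(z)|+|z||u^{(N+1)}(z)|\ge c|z|^{-\lambda-N}.
\]
The only nonzero moment of $\psi^1$ of order at most $N$ is that of $x_1^N$. So the first coordinate of $H$ satisfies
\[
\partial_1^lH^1(z)=c_Nu^{(N+l)}(z)+O(|z|^{-\lambda-N-l-1}),\qquad l=0,1,\quad c_N\ne0 .
\]
Hence $h(z):=|H(z)|+|\nabla H(z)|\ge c|z|^{-\lambda-N-1}$ for large $|z|$. By \eqref{eq:H}, the second derivatives of $H$ are $O(h(z)/|z|)$ on $B(z,|z|/2)$. Expanding at $z=y-n_0$, we find for large $|y|$ that
\[
\max_{n\in n_0+I}|H(y-n)|\ge c\,h(z)>0,\qquad|H(y-n_1)|\le Ch(z).
\]
This proves (ii).

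It also shows that the array $n\mapsto g_\lambda(y-n)$ is nonzero for every $y$ and every $\lambda<2$. For $\lambda=2$ the same follows from Lemma \ref{lem:reg}(i) with $s=0$. Now (iii) follows from continuity and the compactness of $[0,2]\times[0,1]^2$.
\end{proof}

\subsection{Distinguishability of the components}
Define the cones
\begin{align*}
\cK(s,A)&=\{t\,(T_0\mu)[0]:t\in\R,\ \mu\text{ is $(s,A)$-regular up to }R\},\\
\cK_{\rm pt}&=\{t\,(g_\lambda(y-n))_{n\in\cB}:t\in\R,\ y\in\R^2,\ \lambda\in[0,2]\}.
\end{align*}

\begin{proposition}\label{prop:dist}
Let $A\ge1$ and $0\le s<s'<d$. If first $b$ and then $R$ are sufficiently large, the cones $\cK(s,A)$ and $\cK(s',A)$ are locally distinguishable. For $d=2$ the same holds for $\cK_{\rm pt}$ and $\cK(1,A)$.
\end{proposition}

\begin{proof}
Let $v$ belong to the first cone and $v'$ to the second. Since $|v(0)|\le|v'(0)|+|v-v'|$, it suffices to prove $|v'(0)|\lesssim|v-v'|$. We may assume $v'(0)\ne0$ and, after scaling both patches, $v'=(T_0\mu)[0]$. By Lemma \ref{lem:reg}(i) it is then enough to bound $|v-v'|$ from below.

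Consider the first pair. The patch $v$ has at most $CR^s$ nonzero entries, while $v'$ has at least $cR^{s'}$ entries of norm at least $c_1$. For large $R$ this gives $|v-v'|\ge c_1$.

Now let $v(n)=tg_\lambda(y-n)$. By Lemma \ref{lem:reg}(ii) there is $R_0\ge3\rho$, independent of $R$ and $\mu$, such that $v'$ vanishes on $n_0+I$ for some $|n_0|\le R_0$. By Lemma \ref{lem:reg}(i), $|v'(n_1)|\ge c_1$ for some $|n_1|\le R_0$. Take $R_1$ from Lemma \ref{lem:pt}(ii), and let $R\ge R_0+R_1+\rho'+1$.

\emph{Case 1: $|y|\ge R_1$.} Then $c_1\le|v-v'|+|v(n_1)|\le(1+C_2)|v-v'|$.

\emph{Case 2: $|y|<R_1$.} Suppose that $|v-v'|<c_1/2$. Lemma \ref{lem:pt}(iii) gives $|t|\le(C_1+c_1)/c_2$. By Lemma \ref{lem:pt}(i), the number of sites with $|v(n)|\ge c_1/2$ is then bounded independently of $R$. By Lemma \ref{lem:reg}(iii) it is at least $cR$. This is impossible for large $R$.
\end{proof}

In the next lemma $b$ and $R$ are fixed, with $b$ large enough for Lemma \ref{lem:reg}. Constants may depend on them and on $\mu$.

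\begin{lemma}\label{lem:w}
Let $\mu$ be $(s,A)$-regular, $s<d$, and put
\[
U_k=\supp\mu\cap B(\delta k,(R+\rho)\delta),\qquad Z_j=\{k:U_k\ne\emptyset\}.
\]
For large $j$ the following holds.
\begin{enumerate}[label=(\roman*)]
\item $\#Z_j\lesssim\delta^{-s}$, and every ball of radius $r\ge1$ contains at most $Cr^s$ points of $Z_j$.
\item Let $w$ be continuous. The patch $T_j(w\mu)[k]$ vanishes for $k\notin Z_j$, and otherwise has norm at most $C\delta^{s-d/2}\max_{U_k}|w|$. It belongs to $\cK(s,2A)$ unless $\max_{U_k}|w|<2\osc_{U_k}w$.
\item For $w\in L^2(\mu)$, the numbers $m_j(w)=\delta^{(d-s)/2}\|T_j(w\mu)\|_2$ satisfy $m_j(w)\le C\|w\|_{L^2(\mu)}$ and $\liminf_jm_j(w)\ge c\|w\|_{L^2(\mu)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\mu$ is finite, all balls of radius $r$ have mass at most $Cr^s$. The balls $B(\delta k,(R+\rho+1)\delta)$, $k\in Z_j$, have bounded overlap and mass at least $\delta^s/A$. This gives (i).

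The patch in (ii) depends only on the restriction of $w\mu$ to $U_k$, and the bound on its norm follows. Let $|w|$ attain its maximum over $U_k$ at $x$. We may assume $w(x)\ne0$. If $|w(x)|\ge2\osc_{U_k}w$, then $w/w(x)$ takes values in $[1/2,1]$ on $U_k$. Extend this quotient by $1$ to a function $\tilde w$. The measure $\nu(S)=\delta^{-s}(\tilde w\mu)(\delta(S+k))$ is $(s,2A)$-regular up to $R$, and the patch is a multiple of $(T_0\nu)[0]$.

By the Cauchy--Schwarz inequality, $|T_j(w\mu)(k)|^2\lesssim\delta^{s-d}\int_{U_k}w^2\,d\mu$. Summation gives the upper bound in (iii). By density it now suffices to prove the lower bound for continuous $w$. Consider the sites with $|T_j\mu(k)|\ge c_1\delta^{s-d/2}$, and pick $z_k\in U_k$ for each of them. Uniformly in $k$,
\[
T_j(w\mu)(k)=w(z_k)T_j\mu(k)+o(\delta^{s-d/2}).
\]
By Lemma \ref{lem:reg}(i), the balls $B(\delta k,2\rho\delta)$ around these sites cover $\supp\mu$. Hence
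\[
m_j(w)^2\ge c\sum_k\delta^sw(z_k)^2-o(1)\ge c\int w^2\,d\mu-o(1).\qedhere
\]
\end{proof}

\subsection{Proofs of the separation theorems}

\begin{proof}[Proof of Theorem \ref{thm:pc}]
Choose $b$ and $R$ so that $\cK_1=\cK_{\rm pt}$ and $\cK_2=\cK(1,2A)$ are locally distinguishable, and take $\cA_1,\cA_2$ from Theorem \ref{thm:abstract}. The arrays $y_1=T_j\cP$ and $y_2=T_j\cC$ are summable. By Subsection \ref{sec:frames} and \eqref{eq:l2}, we have to estimate $\|(\Delta_k)\|_2$. We use that $\Delta$ is $1$-Lipschitz in each argument.

Suppose first that $w$ has no zeros. By Lemma \ref{lem:w}(ii), for large $j$ all patches $y_2[k]$ lie in $\cK_2$ and are uniformly bounded. Choose $r_1>0$ so that the balls $B(x_l,2r_1)$ are disjoint and meet $\Gamma$ only if $x_l\in\Gamma$. Remove from $y_1[k]$ the terms of \eqref{eq:TP} with $|\delta k-x_l|>r_1$, and call the result $p_k$. At most one term remains, so $p_k\in\cK_1$. By Lemma \ref{lem:pt}(i),
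\[
\Big(\sum_k|y_1[k]-p_k|^2\Big)^{1/2}\lesssim\sum_l\delta^{1-\lambda_l}\delta^{N+\lambda_l-1}\lesssim\delta^N .
\]
Moreover $\Delta(p_k,y_2[k])\le\min\{|p_k|,|y_2[k]|\}$. This vanishes unless $k\in Z_j$ and $|\delta k-x_l|\le r_1$ for some $x_l\in\Gamma$. In that case it is at most $C\min\{1,X_j\langle k-x_l/\delta\rangle^{-N}\}$. Summing over dyadic annuli with Lemma \ref{lem:w}(i), we get
\[
\sum_k\Delta(p_k,y_2[k])^2\lesssim\min\{X_j^2,X_j^{1/N}\}.
\]
This proves \eqref{eq:rate}. For Dirac masses off $\Gamma$, both contributions vanish for large $j$ because $\psi$ has compact support.

Now let $w=w_0^2$ with $w_0$ Lipschitz. Then $\osc_{U_k}w\lesssim\delta\max_{U_k}|w_0|$, so the exceptional sites in Lemma \ref{lem:w}(ii) satisfy $\max_{U_k}w\lesssim\delta^2$. There are $O(\delta^{-1})$ of them. Replacing $y_2[k]$ by $0$ at these sites changes $\|(\Delta_k)\|_2$ by $O(\delta^{3/2})$, and the rest of the argument is the same.

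Finally, $\|\cC_j\|_2\gtrsim\delta^{-1/2}$ by Lemma \ref{lem:w}(iii). Lemma \ref{lem:pt}(iii), applied at a point with exponent $\lambda_*$, gives $\|\cP_j\|_2\gtrsim\delta^{1-\lambda_*}$, since the other points contribute $O(\delta^{N+1})$ to the coefficient in question. If $\lambda_*>1$, the error is $O(\delta^{(1-\lambda_*)/(2N)})$. If $\lambda_\Gamma<\lambda_*\le1$, it is $O(\delta^{3/2}+X_j)=o(\delta^{1-\lambda_*})$. In both cases \eqref{eq:sep} follows.
\end{proof}

These frames and the projections $Q_j$ form an isotropic scheme. Indeed, long segments are $(1,2)$-regular up to $1$, so Lemma \ref{lem:reg}(i) gives Definition \ref{def:iso}(iii).

\begin{proof}[Proof of Theorem \ref{thm:dim}]
Apply Proposition \ref{prop:dist} and Theorem \ref{thm:abstract} to the cones $\cK_i=\cK(s_i,2A)$. Put $y_i=t_{i,j}T_j(w_i\mu_i)$ and $Y_j=\sum_i|t_{i,j}|\delta^{(s_i-d)/2}$. Lemma \ref{lem:w}(iii) gives $Y_j\lesssim\sum_i\|f_{i,j}\|_2$ for large $j$.

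Assume first that the $w_i$ are continuous. Let $Z_{i,j}$ be the set of Lemma \ref{lem:w} for $\mu_i$. If $k$ lies in none of these sets, then $\Delta_k=0$. Otherwise let $i$ be the least index with $k\in Z_{i,j}$, so that
\[
\Delta_k\le\dist(y_i[k],\cK_i)+\sum_{i'>i}|y_{i'}[k]| .
\]
By Lemma \ref{lem:w} and uniform continuity, the distance terms have $l_2$ norm $o(Y_j)$. They vanish for large $j$ if the weights have no zeros. The term $|y_{i'}[k]|$ occurs for at most $C\delta^{-s_{i'-1}}$ sites. It therefore contributes at most
\[
C|t_{i',j}|\,\delta^{s_{i'}-d/2}\,\delta^{-s_{i'-1}/2}\lesssim\delta^{(s_{i'}-s_{i'-1})/2}\,Y_j
\]
to the $l_2$ norm, and it vanishes for large $j$ if the supports are disjoint. By \eqref{eq:l2}, this proves all assertions for continuous weights.

For general $w_i$, choose continuous weights within $\eta'$ of them in $L^2(\mu_i)$. By Lemma \ref{lem:w}(iii) this changes $\|(\Delta_k)\|_2$ by at most $C\eta'Y_j$. Letting $j\to\infty$ and then $\eta'\to0$ finishes the proof.
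\end{proof}

\subsection{Proof of the obstruction}
We use the following theorem \cite[Theorem 1.2]{GSU}: if $0<s<1$ and $u\in L^2(\R^2)$, and if $u$ and $(-\nabla^2)^su$ vanish on the same nonempty open set, then $u=0$.

The idea is that a generic point singularity has essentially no vanishing coefficients. Its signs then determine a single function $U$ which has to certify optimality for lines in all directions. This is incompatible with $U$ having mean zero.

\begin{proof}[Proof of Theorem \ref{thm:no}]
\emph{Step 1: reduction to finitely many scales.} For an atom $\phi$ of either frame put $\theta_\phi=Q^*D^{-j}\phi$, so that $\ip{Q_jf}\phi=\ip{D^{-j}f}{\theta_\phi}$. We have $\theta_\phi(x)=\ip{D^{-j}\phi}{q_x}$, where $q_x$ is the image under $Q$ of the Dirac mass at $x$. The functions $q_x(\cdot+x)$ satisfy the bounds defining $\cW$ uniformly. Since $Q1=0$, each $\theta_\phi$ has integral zero.

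Let $\phi$ have level $j+l$ and position $k$, where the undilated translates count as level $0$. For every $K$,
\begin{equation}\label{eq:theta}
|\theta_\phi(x)|\le C_K\begin{cases}M^{-3l}\langle x-M^{-l}k\rangle^{-K},&l\ge0,\\ M^{l}\langle M^lx-k\rangle^{-K},&l<0.\end{cases}
\end{equation}
For $l\ge0$ this follows by subtracting from $q_x$ its first order Taylor polynomial at $M^{-l}k$. For $l<0$ only the decay of the two factors is used. Thus the atoms of level $j+l$ satisfy $\sum_\phi|\theta_\phi(x)|\lesssim M^{-|l|}$.

Let $\sigma$ be arc length on a segment of large length $2\ell$. The numbers $\ip\sigma{\theta_\phi}$, $\phi\in\Phi_2$, are uniformly bounded by \eqref{eq:theta}. Their squares sum to at least $c\ell$, by the lower frame bound and Definition \ref{def:iso}(iii). Hence
\[
\sum_{\phi\in\Phi_2}|\ip\sigma{\theta_\phi}|\ge4c_3\ell
\]
for some $c_3>0$. Fix $J$, independent of $j$ and $\sigma$, so that the atoms of both frames with $|l|>J$ contribute at most $c_3\ell$ to $\sum_\phi|\ip\sigma{\theta_\phi}|$.

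Let $\Theta_i$ be the family of nonzero functions $\theta_\phi$ with $\phi\in\Phi_i$ and $|l|\le J$. For large $j$ it does not depend on $j$. It consists of the $M^J\Z^2$-translates of finitely many continuous, rapidly decreasing functions with integral zero, and
\begin{equation}\label{eq:near}
\sum_{\theta\in\Theta_2}|\ip\sigma\theta|\ge3c_3\ell .
\end{equation}

\emph{Step 2: the signs of the point.} For $\theta\in\Theta_1$ let $v_{\lambda,\theta}=\theta*|\cdot|^{-\lambda}$. This function is continuous, and its Fourier transform is a nonzero multiple of $|\xi|^{\lambda-2}\hat\theta(\xi)$. Since $\hat\theta(0)=0$, it is a nonzero element of $L^2$.

For $\lambda<\lambda'$, the function $v_{\lambda',\theta}$ is a nonzero multiple of $(-\nabla^2)^{(\lambda'-\lambda)/2}v_{\lambda,\theta}$. So for each $\theta$ and each ball with rational centre and radius, $v_{\lambda,\theta}$ vanishes on that ball for at most one $\lambda$. Let $\Lambda$ be the set of these values. For $\lambda\notin\Lambda$ all the zero sets are nowhere dense. Baire's theorem then gives $y\in\R^2$ such that
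\begin{equation}\label{eq:y}
v_{\lambda,\theta}(y)\ne0\quad\text{for all but finitely many }\theta\in\Theta_1 .
\end{equation}

In the two special cases such a $y$ exists for every $\lambda$. If the filter is bandlimited, $v_{\lambda,\theta}$ is real analytic. If $\theta$ is supported in a disc, $v_{\lambda,\theta}$ is real analytic outside that disc. It does not vanish identically there, because $(-\nabla^2)^{1-\lambda/2}v_{\lambda,\theta}$ is a multiple of $\theta$. Only finitely many of the discs meet the unit square, and we apply Baire's theorem in that square.

Fix $y$ as in \eqref{eq:y}. Let $s_\theta\in\{0,\pm1\}$ be the sign of $v_{\lambda,\theta}(y)$, and put
\[
U=\sum_{\theta\in\Theta_1}s_\theta\theta .
\]
This function is bounded and continuous. Its integral over a square of side $r\ge1$ is $O(r)$, because the contribution of each $\theta$ decays rapidly with the distance of its centre from the boundary. Linear combinations of indicators of squares are dense in $L^1$, so
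\begin{equation}\label{eq:weak}
\int U(y+\ell x)\zeta(x)\,dx\longrightarrow0\quad(\ell\to\infty)\qquad\text{for all }\zeta\in L^1(\R^2).
\end{equation}

\emph{Step 3: optimality in the limit.} For almost every $x_0$ the sequence $M^jx_0$ is dense modulo $\Z^2$, and hence also modulo $M^J\Z^2$. For such $x_0$ choose a subsequence and $z_j\in M^J\Z^2$ with $M^jx_0-z_j\to y$.

Suppose that \eqref{eq:lower} fails for some admissible $\cP,\cC$ with tangent direction $\omega$. Let $\mathcal L$ be arc length on the line $y+\R\omega$. To $\theta\in\Theta_i$ we associate the atom $\phi\in\Phi_i$ with $\theta_\phi=\theta(\cdot-z_j)$. A change of variables and the rapid decay of $\theta$ show that, along the subsequence,
\[
\delta^{\lambda-1}\ip{\cP_j}\phi\to c\,v_{\lambda,\theta}(y)\quad(i=1),\qquad\ip{\cC_j}\phi\to w(x_0)\ip{\mathcal L}\theta\quad(i=2),
\]
with $c>0$. Since \eqref{eq:lower} fails, the same limits hold for $\cP_j^\star$ and $\cC_j^\star$. Whenever a limit is nonzero, the corresponding coefficient of the solution eventually has its sign.

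Let $\sigma$ be the restriction of $\mathcal L$ to $B(y,\ell)$, and let $h=D^jQ(\sigma(\cdot-z_j))$. The coefficients of $h$ are summable in both frames, and the one associated with $\theta$ is $\ip\sigma\theta$. The objective at $(\cP_j^\star+th,\cC_j^\star-th)$ has a nonnegative right derivative at $t=0$. Each term of this derivative is bounded by the modulus of the corresponding coefficient of $h$. Letting $j\to\infty$ and using dominated convergence, we obtain
\begin{equation}\label{eq:opt}
0\le\ip\sigma U+C+\sum_{\theta\in\Theta_2}d_\theta+c_3\ell .
\end{equation}
Here $C$ accounts for the finitely many exceptions in \eqref{eq:y}, and $c_3\ell$ for the atoms with $|l|>J$. We have set $d_\theta=-|\ip\sigma\theta|$ if $\ip\sigma\theta\ip{\mathcal L}\theta>0$, and $d_\theta=|\ip\sigma\theta|$ otherwise. In both cases,
\[
d_\theta\le-|\ip\sigma\theta|+2\min\{|\ip\sigma\theta|,|\ip{\mathcal L-\sigma}\theta|\}.
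\]
If the centre of $\theta$ has distance $r$ from the nearer endpoint of the segment, then it has distance at least $r$ from the support of $\sigma$ or from that of $\mathcal L-\sigma$. The minimum is thus $O(\langle r\rangle^{-3})$, and its sum over $\Theta_2$ is bounded. From \eqref{eq:near} and \eqref{eq:opt} we conclude that
\begin{equation}\label{eq:line}
\int_{-1}^1U(y+\ell t\omega)\,dt\ge2c_3-C/\ell\qquad(\ell\ge\ell_0).
\end{equation}
The function $U$ and the constants $C,\ell_0$ do not depend on $\omega$, $\cP$ or $\cC$.

\emph{Step 4: averaging over directions.} Let $\Omega$ be the closure of the set of unit vectors $\omega$ that occur in Step 3. It is symmetric, and by continuity \eqref{eq:line} holds on all of $\Omega$. Integrate \eqref{eq:line} over $\Omega$. The left side becomes the integral in \eqref{eq:weak} for the integrable function
\[
\zeta(x)=2|x|^{-1}\mathbf 1_{\{|x|\le1,\ x/|x|\in\Omega\}} .
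\]
Letting $\ell\to\infty$ gives $0\ge2c_3|\Omega|$. So $\Omega$ is a null set, which proves \eqref{eq:lower}.

Finally, $Q1=0$ implies that $Q(|\cdot-z|^{-\lambda'})(x)=O(\langle x-z\rangle^{-1-\lambda'})$ for $0<\lambda'<2$, uniformly in $z$. By scaling, $\|\cP_j\|_2\lesssim\delta^{1-\lambda_*}$. Hence \eqref{eq:lower} contradicts \eqref{eq:sep} when $\lambda=\lambda_*\le1$.
\end{proof}

\subsection{A simpler pair of frames}
For two planar measures with disjoint supports, no information on their shapes has to be built into the frames.

\begin{proposition}\label{prop:simple}
Let $d=2$, $0\le s_1<s_2<2$ and $A\ge1$. Let first $b$ and then $R$ be sufficiently large, and put $\beta=R^{(s_1+s_2)/4}$. Let $\Phi_1$ be the orthonormal Daubechies basis. Let $\Phi_2=\Phi(\cA)$, where $\cA$ is any finite family in $E$ for which
\[
\cN(v):=\frac V\beta\sum_{a\in\cA}|\ip va|\quad\text{satisfies}\quad\big|\cN(v)-|v|\big|\le R^{-2}|v| .
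\]
Let $f_{1,j},f_{2,j}$ be as in Theorem \ref{thm:dim}, with disjoint supports and continuous weights without zeros. Then $(f_{1,j},f_{2,j})$ is the unique solution of Algorithm 1 for all large $j$.
\end{proposition}

For $0<\tau<1$, a Euclidean space of dimension $n$ embeds with distortion $1+\tau$ into an $l_1$ space of dimension $O(n\tau^{-2}\log(2/\tau))$, by a random construction \cite{FLM}. So the number of generators can here be polynomial in $R$.

\begin{proof}
Let $y_i=T_jf_{i,j}$, and let $\|\cdot\|_1$ be the sum of the moduli of all coordinates. The objective is $\|x_1\|_1+\frac\beta V\sum_k\cN(x_2[k])$. For large $j$ no window meets the supports of both arrays, and all patches of $y_i$ lie in $\cK(s_i,2A)$. Consider $(y_1+h,y_2-h)$ with $h$ summable. Write $h=h'+h''$, where $h'$ is the restriction of $h$ to $\supp y_1$. The constants below do not depend on $R$.

The first term of the objective increases by at least $\|h''\|_1-\|h'\|_1$. By Lemma \ref{lem:reg}(ii), $|h'[k]|\ge cR^{-s_1/2}\|h'[k]\|_1$. So the windows with $y_2[k]=0$ add at least $c\beta R^{-s_1/2}\|h'\|_1$.

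On the other windows $h[k]=h''[k]$. By the proof of \eqref{eq:grad}, the subgradients of $\cN$ at $y_2[k]$ are within $4/R$ of $y_2[k]/|y_2[k]|$. If $y_2(n)\ne0$ and $k\in n+\cB$, the window $k+\cB$ contains all sites within distance $R-|k-n|$ of $n$. Lemma \ref{lem:reg}(i) and (iii), applied to the patch $y_2[n]$, give
\[
\frac{|y_2(n)|}{|y_2[k]|}\le C(1+R-|k-n|)^{-s_2/2}.
\]
The average of the right side over $k\in n+\cB$ is $O(R^{-s_2/2})$, since $s_2<2$. These windows therefore lower the objective by at most $C\beta R^{-s_2/2}\|h''\|_1$. The total increase is at least
\[
\big(cR^{(s_2-s_1)/4}-1\big)\|h'\|_1+\big(1-CR^{-(s_2-s_1)/4}\big)\|h''\|_1 ,
\]
which is positive for $h\ne0$ if $R$ is large.
\end{proof}

\section{Conclusions and future directions}\label{sec:end}

Our results divide geometric separation into two tasks. The first is to assign each part of the image to the right class. For locally distinguishable classes with small overlap, Algorithm 1 can do this with isotropic and almost identical frames, and the regularity of the curves plays little role. The second task is to recover a point that lies on a curve and does not dominate it. Theorem \ref{thm:no} shows that isotropic schemes generically fail at this, whereas \cite{DG} achieves it for segments with every $\alpha\in[1,2)$.

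Several questions remain. We have no useful bound on the number of generators in Theorem \ref{thm:pc}. We do not know whether the exceptional set $\Lambda$ in Theorem \ref{thm:no} is ever needed. It would also be interesting to decide whether one pair of frames with slowly growing anisotropy can both treat all $C^1$ curves and recover weak points lying on smooth ones.

\end{document}
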